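# The Price of Robustness for the Optimal Transport Feedback Particle Filter on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact feedback particle filter can be selected by moving the particle with the optimal transport maps between successive posteriors. In the linear Gaussian problem, the resulting particle is also a Lipschitz function of the observation path, uniformly in the step size. This paper shows that the two properties conflict in nonlinear problems, and determines the trade-off. The setting is a smooth model on the torus whose gain satisfies a bracket condition, which is generic with two or more observation channels. Performance is measured on observation paths of bounded size. For every exact filter with $n$ steps, the excess transport cost $\mathcal E$ and the root-mean-square sensitivity $L$ to the observations satisfy $(1+L^2)(\mathcal E+1/n)\ge c$. A graded time stepping procedure attains this bound up to a constant, for $L$ from order one to order $\sqrt n$. For the worst-case Lipschitz constant, the bound is attained up to a factor $n^\epsilon$.

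## I. INTRODUCTION

The feedback particle filter (FPF) represents the posterior $\pi_t$ of a hidden state, given observations $Z$, as the conditional law of a controlled particle [2]. A filter with this property is called exact. Many control laws are exact. Taghvaei and Mehta [1] choose among them by time stepping:
$$S_{k+1}=T_k(S_k),\qquad S_0\sim\pi_0, \tag{1}$$
where $T_k$ is the optimal transport map from $\pi_{t_k}$ to $\pi_{t_{k+1}}$. They compute the limit of (1) for the linear Gaussian problem and propose the nonlinear problem as an extension. Later developments appear in [3], [4].

A second requirement on a filter is robustness: a uniformly small error in the observation path should have a small effect on the output. Clark showed that the posterior has this property [5], [6]. The linear filter of [1] has it too, particle by particle, so that filter is at once exact, optimal and robust. The question here is how close a nonlinear filter can come to having all three properties.

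The paper makes two contributions, both for smooth models on the torus and observations of bounded size.

- **A lower bound.** Under a bracket condition, every exact filter with sensitivity at most $\ell$, where $1\le\ell\le c\sqrt n$, pays an excess cost of at least $c\ell^{-2}$. The filter may be randomized and may use the entire past. In particular, the sensitivity of (1) grows at least like $\sqrt n$.
- **A matching construction.** Adding to (1) a drift of size $1/\ell$ reduces the root-mean-square sensitivity to order $\ell$, uniformly in $n$. Thus the optimal gain can be kept, although its columns do not commute.

Two bodies of earlier work are closest.

(i) *Dependence on the driving path.* An sde with non-commuting vector fields is in general discontinuous in its driving path, because of Lévy area [7]. The same obstruction limits approximation from sampled paths [8]. Rough path methods restore continuity in filtering by treating the area as an additional input [9], [10]. Smoothing the observations gives particle representations that are only approximately exact [11].

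(ii) *Curvature of optimal transport.* The curvature of Otto's submersion [12] makes a transported particle depend on the route taken through the space of measures [13], [14]. Wang, Zhou and Zhang [15] show that nonzero curvature forces a positive excess cost if the particle must be a function of the current parameter of a family of measures. In filtering terms, that is the case without memory. With memory, the excess can be made arbitrarily small, and the results below give its order.

Section II defines cost and sensitivity, and Section III collects the required facts on transport maps. The main results are in Section IV and examples are in Section V. Proofs are in the Appendix.

**Notation:** $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has geodesic distance $\mathsf d$. Densities are taken with respect to the uniform probability measure, and $W_2$ is the Wasserstein distance. The supremum norm of a path is $\|z\|_\infty$, and the $L^r$ norm of a random variable is $\|\cdot\|_r$. Positive constants $c,C$ depend only on the model and on the level $R$ introduced below.

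## II. EXACTNESS, COST AND SENSITIVITY

**Nonlinear filtering:** For $t\in[0,1]$, the state $X_t\in\mathbb T^d$ and the observation $Z_t\in\mathbb R^m$ obey
$$dX_t=a(X_t)\,dt+\sigma_B\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,\qquad Z_0=0 .$$
The functions $a,h$ are smooth, $\sigma_B\ge0$ is a constant, and $X_0$ has a smooth positive density $\pi_0$. The standard Wiener processes $B,W$ and the variable $X_0$ are independent.

**Pathwise posterior:** Let $\mathcal L$ be the generator of $X$. For every continuous path $z$ with $z_0=0$, the posterior density is given by [5], [6]
$$\pi_t(z)=\frac{e^{z_t\cdot h}\rho_t}{\int e^{z_t\cdot h}\rho_t},\qquad 
\partial_t\rho_t=e^{-z_t\cdot h}\mathcal L^*(e^{z_t\cdot h}\rho_t)-\tfrac12|h|^2\rho_t,\qquad\rho_0=\pi_0. \tag{2}$$
The denominator is the density of the law of $Z|_{[0,t]}$ with respect to Wiener measure.

**Gain:** At a density $p$, the $j$th column of the FPF gain is $\mathsf K_j(p,\cdot)=\nabla\phi_j$, where
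$$-\nabla\cdot(p\nabla\phi_j)=v_j(p):=p\Big(h_j-\int h_jp\Big).$$

**Exact filters:** Let $t_k=k/n$. A *filter* is a sequence $S_k=F_k(Z,\omega)$, $0\le k\le n$. Here $F_k$ is measurable and uses $Z$ only on $[0,t_k]$. The variable $\omega$ is independent of $Z$ and contains the initial sample and any simulated noise. The filter is *exact* if $F_k(z,\omega)$ has law $\pi_{t_k}(z)$ for every $k$ and almost every $z$.

Clark's estimate is local in $z$, and the quantities below are localized as well. Fix any $R>0$ and set
$$\Theta_t(z)=|z_t|^2+\int_0^t|z_s|^2ds,\qquad O_k=\{z:\Theta_{t_k}(z)<R\}.$$

**Excess cost:** For an exact filter, define
$$\mathcal E(S)=n\sum_{k=0}^{n-1}\mathsf E\Big[1_{O_k\cap O_{k+1}}\Big(\mathsf d(S_k,S_{k+1})^2-W_2^2(\pi_{t_k},\pi_{t_{k+1}})\Big)\Big].$$
Given $Z$, the pair $(S_k,S_{k+1})$ couples the two posteriors. Every term is therefore nonnegative, and every term vanishes for (1).

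**Sensitivity:** The slope of $F_k$ with respect to the observations is
$$|\nabla F_k|(z,\omega)=\limsup_{z'\to z}\frac{\mathsf d(F_k(z',\omega),F_k(z,\omega))}{\|z'-z\|_\infty}.$$
If each $F_k(\cdot,\omega)$ is locally Lipschitz on $O_k$, set
$$L(S)=\max_k\big\|1_{O_k}|\nabla F_k|\big\|_2 .$$
Otherwise set $L(S)=\infty$. The *worst-case* sensitivity $L_\infty(S)$ is the supremum, over $k$ and $\omega$, of the Lipschitz constant of $F_k(\cdot,\omega)$ on $O_k$. Clearly $L\le L_\infty$.

*Remark 1 (Linear Gaussian case):* In the setting of [1], the particle (1) is the Kalman mean plus a term that does not depend on $z$. Integration by parts shows that the Kalman mean is Lipschitz in $z$. So $\mathcal E=0$, and $L_\infty$ is bounded uniformly in $n$.

This case also explains the factor $n$ in $\mathcal E$. Let $\Sigma_t$ be the posterior covariance. Adding $\Omega_t\Sigma_t^{-1}$, with $\Omega_t$ skew-symmetric, to the optimal feedback matrix preserves exactness. The unlocalized excess then converges to $\int_0^1\mathrm{Tr}(\Omega_t\Sigma_t^{-1}\Omega_t^T)\,dt$. Thus $\mathcal E$ is on the scale at which [1] distinguishes between control laws.

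## III. BACKGROUND ON OPTIMAL TRANSPORTATION

**Optimal maps:** Let $p,q$ be positive densities of class $C^{r,\alpha}$ on $\mathbb T^d$, with $0<\alpha<1$. By [16], the optimal map is $T_{p,q}(x)=x+\nabla\varphi(x)$, where $\varphi\in C^{r+2,\alpha}$ is periodic and $I+\nabla^2\varphi\succ0$. It is the only map of this form that sends $p$ to $q$, and $T_{q,p}=T_{p,q}^{-1}$.

Fix a Sobolev space $\mathcal H$ that embeds in $C^{14}(\mathbb T^d)$, and write $|\cdot|$ for its Hilbert norm. Let $\mathcal U$ be the set of positive densities in $\mathcal H$.

**Lifts:** For $v\in\mathcal H$ with zero mean, let $V(p,x)v=\nabla\phi(x)$, where $-\nabla\cdot(p\nabla\phi)=v$. The *lift* of a polygonal path $y_s$ in $\mathcal U$ is the flow of
$$\dot x_s=V(y_s,x_s)\,\dot y_s .$$
By the continuity equation, it sends $y_0$ to $y_s$. Define
$$V_2[u,v]=\partial_p(Vv)\,u+\partial_x(Vv)\,Vu,\qquad \Gamma[u,v]=V_2[u,v]-V_2[v,u].$$
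The antisymmetric form $\Gamma$ is the curvature.

The following facts are standard, and a proof is included in Appendix A. The argument for (b) is in the spirit of one due to Ambrosio, reported in [17].

**Proposition 1:** *Let $\mathcal K\subset\mathcal U$ be compact and convex. The following hold, with constants depending on $\mathcal K$.*

*(a) The map $(p,q,x)\mapsto T_{p,q}(x)$ is $C^6$. At $q=p$, one has $\partial_qT=V$ and $\partial_pT=-V$.*

*(b) If $p,q\in\mathcal K$, $S\sim p$ and $S'\sim q$, then*
$$c\,\mathsf E\,\mathsf d(S',T_{p,q}S)^2\le\mathsf E\,\mathsf d(S,S')^2-W_2^2(p,q)\le C\,\mathsf E\,\mathsf d(S',T_{p,q}S)^2 .$$

*(c) For $p,q\in\mathcal K$, the lift of the segment from $p$ to $q$ differs from $T_{p,q}$ by at most $C|q-p|^3$.*

*(d) Let $J_s=\partial x_s/\partial x_0$. Under a variation $\partial y$ of the polygon that fixes $y_0$ and $x_0$,*
$$\partial x_t=V(y_t,x_t)\,\partial y_t+J_t\int_0^tJ_s^{-1}\,\Gamma(y_s,x_s)[\partial y_s,\dot y_s]\,ds. \tag{3}$$

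## IV. THE TRADE-OFF BETWEEN COST AND SENSITIVITY

### A. Lower bound

**Assumption A:** For two observation channels, labelled 1 and 2, the Lie bracket
$$[\mathsf K_1,\mathsf K_2]=(\mathsf K_1\cdot\nabla)\mathsf K_2-(\mathsf K_2\cdot\nabla)\mathsf K_1,$$
evaluated at $p=\pi_0$, is not the gradient of a function on $\mathbb T^d$.

The next theorem is proved in Appendix C.

**Theorem 1:** *Consider the model of Section II under Assumption A. There is $c>0$ such that, for every $n$ and every exact filter $S$,*
$$\big(1+L(S)^2\big)\Big(\mathcal E(S)+\frac1n\Big)\ge c. \tag{4}$$
*In particular, the time stepping filter (1) has $L\ge c'\sqrt n$ for all large $n$, with $c'>0$.*

*Remark 2:* The bound of Clark and Cameron [8] restricts the information available to an approximation. Theorem 1 makes no such restriction: the filter sees the whole past path and may compute its Lévy area. The proof shows that a functional with small slope has little correlation with the area created at fine scales, whereas a nearly optimal particle must be correlated with it.

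### B. Graded time stepping procedure

By (3), sensitivity is governed by the length of the path that is lifted. The polygon through all $n$ posteriors has length up to order $\sqrt n$. The procedure below shortens it by gradually straightening its older parts. The most recent step is always left intact.

Fix a parameter $1\le\ell\le\sqrt n$, and let $j_*=\lfloor\log_2(n/\ell^2)\rfloor$.

1) *Truncate.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,R]$ and has support in $[0,R+1)$. Set
$$p_t=1+\chi(\Theta_t)(\pi_t-1).$$
Let $\bar p$ be the piecewise linear interpolation of $p_{t_0},\dots,p_{t_n}$.

2) *Expand.* An interval of level $j\in\{0,\dots,j_*\}$ has the form $I=[i2^j/n,(i+1)2^j/n]$. Its *age* at step $k$ is $k-(i+1)2^j$. Let $\Lambda_I$ be the tent function of height one on $I$. Let $c_I$ be the value of $p$ at the midpoint of $I$ minus the average of its values at the endpoints.

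3) *Fade.* Set $\beta_j=2^j\lceil\ell^2\rceil(j_*-j+1)^2$ and $\alpha_j=\beta_1+\dots+\beta_j$, with $\alpha_0=\alpha_{-1}=0$. For $I$ of level $j\ge1$, let
$$\theta_I(k)=\min\big\{1,\ (\mathrm{age}_k(I)-\alpha_{j-1})_+/\beta_j\big\}.$$
On $[0,t_k]$, define
$$y^k=\bar p-\sum_I\theta_I(k)\,c_I\Lambda_I .$$

4) *Lift.* Draw $S_0\sim\pi_0$ once. Let $\tilde S_k$ be its image under the lift of $y^k$, and set $S_k=T_{p_{t_k},\pi_{t_k}}(\tilde S_k)$. The last map is the identity on $O_k$.

Step 2 is the Lévy–Ciesielski expansion. The polygon $y^k$ runs from $\pi_0$ to $p_{t_k}$ and uses only past observations, so the filter is exact. The next theorem is proved in Appendix D.

**Theorem 2:** *Consider the model of Section II, with or without Assumption A, and let $1\le\ell\le\sqrt n$.*

*(i) The graded filter has $L\le C\ell$ and $\mathcal E\le C\ell^{-2}$. More precisely, for every $k$,*
$$\big\|1_{O_k\cap O_{k+1}}\,\mathsf d(S_{k+1},T_kS_k)\big\|_2\le\frac{C}{\ell n}. \tag{5}$$

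*(ii) For every $\epsilon>0$, there is an exact filter with $L_\infty\le C_\epsilon\,\ell\,n^\epsilon$ and $\mathcal E\le C\ell^{-2}$.*

*(iii) There is an exact filter with $\mathcal E=0$ and $L\le C\sqrt n$.*

Together, the two theorems give the order of the least excess cost.

**Corollary 1:** *Under Assumption A, let $\mathcal E_n(\ell)$ be the infimum of $\mathcal E(S)$ over exact filters with $L(S)\le\ell$. Then*
$$c\,\ell^{-2}\le\mathcal E_n(\ell)\le C\ell^{-2}\quad\text{for }C\le\ell\le c\sqrt n,\qquad\quad\mathcal E_n(\ell)=0\quad\text{for }\ell\ge C\sqrt n .$$

*Remark 3:* A change of gain alters one step by order $n^{-1/2}$. The correction in (5) is of order $1/n$, which is the size of a drift. This drift depends on the past, through a polygon with $O(\ell^2\log^3(2n))$ vertices.

## V. EXAMPLES

**Phase tracking:** Let $d=1$ and $h(x)=(\cos x,\sin x)$, with a uniform prior. Then $\mathsf K_1=-\sin x$ and $\mathsf K_2=\cos x$, so
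$$[\mathsf K_1,\mathsf K_2]=\sin^2x+\cos^2x=1 .$$
A nonzero constant is not the derivative of a periodic function. Corollary 1 therefore applies to this classical problem, even when the phase is static.

**A bracket with nonzero curl:** The obstruction need not come from the topology of the circle. Let $d=2$ and $h(x)=(\sin x_1,\ 2\sin(x_1+x_2))$, again with a uniform prior. Then $\mathsf K_1=\cos x_1\,(1,0)$ and $\mathsf K_2=\cos(x_1+x_2)\,(1,1)$. Their bracket has curl $2\sin x_1\sin(x_1+x_2)$.

**Generic sensors:** Fix any $d$ and any smooth positive prior. The class of $[\mathsf K_1,\mathsf K_2]$ modulo gradients is a continuous bilinear function of $(h_1,h_2)$. It is nonzero for $h_j=-\nabla\cdot(\pi_0\nabla\phi_j)/\pi_0$ with $\phi_1=\cos x_1$ and $\phi_2=\sin x_1$. Hence, for $m\ge2$, Assumption A holds on an open dense set of smooth sensors.

## VI. CONCLUSION

The linear filter of [1] is exact, optimal and robust. For generic smooth sensors with at least two channels on the torus, no filter has all three properties uniformly in the step size. On observations of bounded size, the least excess cost is of the order of the inverse square of the allowed sensitivity.

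Two questions remain open. One is whether the factor $n^\epsilon$ in Theorem 2(ii) can be removed. The other is whether the trade-off persists without localization and on unbounded state spaces.

## APPENDIX

### A. Proof of Proposition 1

(a) Consider the map
$$(\varphi,p,q)\mapsto q(x+\nabla\varphi)\det(I+\nabla^2\varphi)-p,$$
where $\varphi\in C^{8,\alpha}$ has zero mean. It takes values in the zero-mean functions of $C^{6,\alpha}$, and it is $C^6$ because $\mathcal H\subset C^{14}$. At the optimal potential, its derivative in $\varphi$ is
$$\psi\mapsto\nabla\cdot\big(p(I+\nabla^2\varphi)^{-1}\nabla\psi\big).$$
This is an isomorphism by Schauder theory. The implicit function theorem and uniqueness of the optimal map give the regularity. Differentiating at $q=p$, $\varphi=0$ gives the two derivatives.

(b) Let $u=|x|^2/2+\varphi$, with convex conjugate $u^*$. By compactness, $cI\preceq\nabla^2u\preceq CI$. For $x,x'\in\mathbb R^d$,
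$$\tfrac12|x-x'|^2-\big(\tfrac12|x|^2-u(x)\big)-\big(\tfrac12|x'|^2-u^*(x')\big)=u(x)+u^*(x')-x\cdot x'.$$
The right side lies between two constant multiples of $|x'-\nabla u(x)|^2$. Both bracketed functions are periodic, so minimizing over $x'+2\pi\mathbb Z^d$ replaces the Euclidean distances by $\mathsf d$. Now take expectations. The bracketed terms depend only on the marginals, and the optimal coupling shows that their expectations sum to $W_2^2/2$.

(c) Write $T_{p,p+v}(x)=x+Vv+Q[v,v]+O(|v|^3)$. The second-order term of the identity $T_{p+v,p}\circ T_{p,p+v}=\mathrm{id}$ reads $2Q[v,v]=V_2[v,v]$. The lift of the segment has the same expansion, $x+Vv+\frac12V_2[v,v]+O(|v|^3)$.

(d) Differentiation shows that $\zeta_s=\partial x_s-V\partial y_s$ solves
$$\dot\zeta=\partial_x(V\dot y)\,\zeta+\Gamma[\partial y,\dot y],\qquad\zeta_0=0.$$
Variation of constants gives (3). ∎

### B. Reduction to Wiener measure

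**Lemma 1:**

*(a) On $\{\Theta_t\le R+1\}$, the density $\pi_t(z)$ is bounded below, and it is bounded and Lipschitz in $z$ in every Sobolev norm. The denominator in (2) lies in $[c,C]$ on this set.*

*(b) All the densities $p_t(z)$ lie in one compact convex set $\mathcal K\subset\mathcal U$, and $|p_t(z)-p_t(z')|\le C\|z-z'\|_\infty$.*

*(c) Under Wiener measure, $Y_t=(p_t,Z_t,\Theta_t)$ satisfies*
$$dY_t=b^0_t\,dt+\sum_{j=1}^mb^j_t\,dZ^j_t .$$
*The $p$-components of the coefficients are bounded. For $0\le j\le m$ and $r<\infty$, one has $\|b^j_t\|_r\le C_r$ and $\|b^j_t-b^j_s\|_r\le C_r|t-s|^{1/2}$. On $\{\Theta_t<R\}$, the coefficients are bounded and Lipschitz in $z$, and $b^j_t=(v_j(p_t),e_j,2Z^j_t)$ for $j\ge1$, where $e_j$ is the $j$th unit vector.*

*Proof:* Equation (2) has the form
$$\partial_t\rho=\tfrac12\sigma_B^2\Delta\rho+f_1\cdot\nabla\rho+f_0\rho,$$
where $f_0,f_1$ are smooth in $x$ and polynomial of degree at most two in $z_t$. The maximum principle bounds $\rho_t$ above and below in terms of $\int_0^t(1+|z_s|^2)ds$. The Sobolev energy estimates bound its norms in terms of the same integral.

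The difference of the solutions for $z$ and $z'$ solves the same equation with a source of norm at most $C(1+|z_s|+|z'_s|)|z_s-z'_s|$. This proves (a).

For (b), let $\mathcal K$ be the closed convex hull of the densities $p_t(z)$. It is bounded below and bounded in every Sobolev space, hence compact in $\mathcal U$. The Lipschitz bound follows from (a), since $p_t=1$ off the support of $\chi(\Theta_t)$.

For (c), apply Itô's formula, using
$$d\pi_t=\mathcal L^*\pi_t\,dt+\sum_jv_j(\pi_t)\Big(dZ^j_t-\Big(\int h_j\pi_t\Big)dt\Big),\qquad d\Theta_t=(m+|Z_t|^2)\,dt+2Z_t\cdot dZ_t .$$
Every term of $dp_t$ contains $\chi(\Theta_t)$ or a derivative of it, so it is bounded by (a). Applying Itô's formula again to the coefficients gives the increment bounds. ∎

By part (a), replacing the law of $Z$ by Wiener measure changes $\mathcal E$, $L$ and the left side of (5) by bounded factors. **From now on, $Z$ is a standard Wiener process.** The filtration $\mathcal F_t$ is generated by $\omega$ and $Z|_{[0,t]}$. The symbol $T_k$ now denotes $T_{p_{t_k},p_{t_{k+1}}}$, which agrees with its earlier meaning on $O_k\cap O_{k+1}$.

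### C. Proof of Theorem 1

Assume $L=L(S)<\infty$, and set
$$\varepsilon_k=\big\|1_{O_k\cap O_{k+1}}\,\mathsf d(S_{k+1},T_kS_k)\big\|_2 .$$
Proposition 1(b), applied given $Z$, and the Cauchy–Schwarz inequality yield
$$\sum_k\varepsilon_k\le C\sqrt{\mathcal E}. \tag{6}$$

A *test function* is a $C^3$ function $g(p,Z,\Theta,x)$ that vanishes for $\Theta\ge R/2$. The process $Y$ stays in the convex set $\{p\in\mathcal K,\ |Z|^2\le\Theta\}$. On this set, $g$ and its derivatives are bounded by compactness. Write $g_k=g(Y_{t_k},S_k)$ and $\Delta Z_k=Z_{t_{k+1}}-Z_{t_k}$, and define the vector fields
$$\mathcal X_j=v_j(p)\,\partial_p+\partial_{Z^j}+2Z^j\partial_\Theta+\mathsf K_j(p,x)\cdot\nabla_x .$$

**Lemma 2:** *For each test function $g$,*
$$g_{k+1}-g_k=\sum_j(\mathcal X_jg)_k\,\Delta Z^j_k+\frac1nD_k+\mu_k+r_k. \tag{7}$$
*Here $\mu_k$ is a martingale difference with $\|\mu_k\|_2\le C/n$, and $\|r_k\|_2\le C(n^{-3/2}+\varepsilon_k)$. The term $D_k$ is a uniformly bounded and uniformly Lipschitz function of $(z,S_k)$ that vanishes when $\Theta_{t_k}\ge R/2$. The constants may depend on $g$.*

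*Proof:* First replace $S_{k+1}$ by $T_kS_k$ in $g_{k+1}$. On $O_k\cap O_{k+1}$, the error has $L^2$ norm at most $C\varepsilon_k$. Off this set, the error vanishes unless $\Theta_{t_k}\ge R$ and $\Theta_{t_{k+1}}<R/2$. In that case it is at most $C|\Delta Y_k|^3$.

Let $g',g''$ be the derivatives at $Y'=Y_{t_k}$ of the map $Y'\mapsto g(Y',T_{p_{t_k},p'}S_k)$, where $p'$ is the first component of $Y'$. By Taylor's formula, the remaining increment is
$$g'[\Delta Y_k]+\tfrac12g''[\Delta Y_k,\Delta Y_k]+O(|\Delta Y_k|^3).$$
By Lemma 1(c), $\Delta Y_k$ equals $\sum_jb^j_{t_k}\Delta Z^j_k+b^0_{t_k}/n$, plus a martingale difference of order $1/n$, plus a remainder of order $n^{-3/2}$. These orders hold in every $L^r$. Proposition 1(a) gives $g'[b^j]=\mathcal X_jg$. Hence (7) holds with
$$D_k=g'[b^0]+\tfrac12\sum_{j\ge1}g''[b^j,b^j].\qquad∎$$

**Step 1: Choice of the test function.** The derivative of $v_2$ in the direction $v_1$ is
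$$p\Big(h_1-\int h_1p\Big)\Big(h_2-\int h_2p\Big)-p\,\mathrm{Cov}_p(h_1,h_2),$$
which is symmetric in the two indices. The $(Z,\Theta)$-components of $\mathcal X_1,\mathcal X_2$ also commute. Therefore $[\mathcal X_1,\mathcal X_2]=\gamma\cdot\nabla_x$, where
$$\gamma=[\mathsf K_1,\mathsf K_2]+(\partial_p\mathsf K_2)v_1-(\partial_p\mathsf K_1)v_2 .$$
The last two terms are gradients, so Assumption A gives $\gamma(\pi_0,\cdot)\not\equiv0$.

Choose a smooth $f$ on $\mathbb T^d$ with $\gamma(\pi_0,\cdot)\cdot\nabla f\not\equiv0$. Choose a smooth $\psi$ with $\psi(0)=1$ that vanishes on $[R/2,\infty)$, and set $g=\psi(\Theta)f(x)$. Then $g$, $\mathcal X_jg$ and $\mathcal X_i\mathcal X_jg$ are test functions. By exactness,
$$\mathsf E\big[([\mathcal X_1,\mathcal X_2]g)_k^2\big]=\kappa(t_k),\qquad\kappa(t):=\mathsf E\Big[\psi(\Theta_t)^2\int(\gamma(p_t,\cdot)\cdot\nabla f)^2p_t\Big].$$
The function $\kappa$ is continuous, does not depend on the filter, and satisfies $\kappa(0)>0$.

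**Step 2: A variable that detects area.** Let $M$ be a positive even integer with $\delta=M/n\le1/2$, and let $N=\lfloor n/M\rfloor$. Block $b\in\{0,\dots,N-1\}$ consists of the steps $bM\le k<(b+1)M$. Define
$$\xi_b=\frac{2Z^1_{(b+1/2)\delta}-Z^1_{b\delta}-Z^1_{(b+1)\delta}}{\sqrt\delta},\qquad\eta_b=\mathrm{sign}\big(Z^2_{(b+1)\delta}-Z^2_{b\delta}\big),$$
$$a_b=([\mathcal X_1,\mathcal X_2]g)_{bM},\qquad U=\sum_ba_b\xi_b\eta_b .$$
The summands are martingale differences and $|a_b|\le C$, so $\|U\|_2\le C\delta^{-1/2}$. The proof compares two estimates of $\mathsf E[\mathcal MU]$, where
$$\mathcal M=\sum_{k<NM}\sum_j(\mathcal X_jg)_k\,\Delta Z^j_k .$$

**Step 3: Upper estimate.** Let $\Lambda_b$ be the tent of height one on block $b$. Then
$$Z=Z'+\tfrac12\sqrt\delta\sum_b\xi_b\Lambda_be_1,$$
where the $\xi_b$ are independent standard Gaussians that are also independent of $Z'$. The factor $a_b\eta_b$ does not depend on $\xi_b$.

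Let $G$ be any of the variables $g_k$ or $D_k$. It is bounded and locally Lipschitz in $z$, with slope at most $C(1+1_{O_k}|\nabla F_k|)$. Gaussian integration by parts gives
$$\mathsf E[GU]=\mathsf E\sum_ba_b\eta_b\,\partial_{\xi_b}G .$$
By Rademacher's theorem, the sum is almost surely the derivative of $G$ in the direction $\frac12\sqrt\delta\sum_ba_b\eta_b\Lambda_be_1$. The tents do not overlap, so this direction has supremum norm at most $C\sqrt\delta$. Thus
$$|\mathsf E[GU]|\le C\sqrt\delta\,(1+L).$$

Now sum (7) over $k<NM$. By (6) and orthogonality of the $\mu_k$, the terms $\mu_k$ and $r_k$ contribute at most $C(n^{-1/2}+\sqrt{\mathcal E})$ in $L^2$. Consequently,
$$\mathsf E[\mathcal MU]\le C\sqrt\delta\,(1+L)+C\delta^{-1/2}\big(n^{-1/2}+\sqrt{\mathcal E}\big). \tag{8}$$

**Step 4: Lower estimate.** Let $\bar\varepsilon_b$ be the sum of the $\varepsilon_k$ over block $b$, and let $k$ belong to this block. Lemma 2 applied to $\mathcal X_i\mathcal X_jg$ gives
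$$\|(\mathcal X_i\mathcal X_jg)_k-(\mathcal X_i\mathcal X_jg)_{bM}\|_2\le C(\sqrt\delta+\bar\varepsilon_b).$$
Inserting this into Lemma 2 applied to $\mathcal X_jg$ gives
$$\Big\|(\mathcal X_jg)_k-(\mathcal X_jg)_{bM}-\sum_i(\mathcal X_i\mathcal X_jg)_{bM}(Z^i_{t_k}-Z^i_{b\delta})\Big\|_2\le C(\delta+\bar\varepsilon_b).$$
Up to an $L^2$ error of $C\sqrt\delta(\delta+\bar\varepsilon_b)$, the contribution of block $b$ to $\mathcal M$ is therefore
$$\sum_j(\mathcal X_jg)_{bM}\big(Z^j_{(b+1)\delta}-Z^j_{b\delta}\big)+\sum_{i,j}(\mathcal X_i\mathcal X_jg)_{bM}\,I_{ij},\qquad I_{ij}=\sum_{l<k}\Delta Z^i_l\,\Delta Z^j_k,$$
where $l,k$ range over the block.

The variable $\xi_b\eta_b$ is odd in the increments of $Z^1$ and odd in those of $Z^2$. It is thus orthogonal to all these terms except those with $I_{12}$ and $I_{21}$. Let $s_l=1$ on the first half of the block and $s_l=-1$ on the second half. Then
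$$\mathsf E[\Delta Z^1_l\,\xi_b]=\frac{s_l}{n\sqrt\delta},\qquad\mathsf E[\Delta Z^2_k\,\eta_b]=\frac{\sqrt{2/\pi}}{n\sqrt\delta},\qquad\sum_{l<k}s_l=-\sum_{l<k}s_k=\frac{M^2}4 .$$
It follows that
$$\mathsf E[I_{12}\xi_b\eta_b]=-\mathsf E[I_{21}\xi_b\eta_b]=\frac{\delta}{\sqrt{8\pi}}.$$
Both $\mathcal M$ and $U$ are martingales along the blocks, so distinct blocks are orthogonal. Hence
$$\mathsf E[\mathcal MU]\ge\frac{\delta}{\sqrt{8\pi}}\sum_b\kappa(b\delta)-C\sqrt\delta\,(1+\sqrt{\mathcal E}). \tag{9}$$
The first term is bounded below by a positive constant, because $N\delta\ge1/2$ and $\kappa$ is positive near zero.

**Step 5: Choice of scale.** By (8) and (9), there is $c_0\in(0,1)$ such that, for every permitted $\delta$,
$$c_0\le\sqrt\delta\,(1+L)+\delta^{-1/2}\big(n^{-1/2}+\sqrt{\mathcal E}\big).$$
Let $\delta_0=c_0^2/(4(1+L)^2)$. If $\delta_0<2/n$, then (4) already holds. Otherwise there is a permitted $\delta\in[\delta_0/2,\delta_0]$, and it gives
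$$n^{-1/2}+\sqrt{\mathcal E}\ge\tfrac12c_0\sqrt{\delta_0/2}.$$
This is (4). ∎

### D. Proof of Theorem 2

**Structure of the polygons.** Fix $k$. Call an interval of level $j$ *ripe* if its age at step $k$ is at least $\alpha_{j-1}$. Ripe intervals lie in $[0,t_k]$, and all level-zero intervals in $[0,t_k]$ are ripe. The maximal ripe intervals, called *cells*, thus form a deterministic partition of $[0,t_k]$.

An interval that is not ripe has $\theta_I(k)=\theta_I(k+1)=0$. An interval of positive level strictly inside a cell has $\theta_I(k)=\theta_I(k+1)=1$. On each cell $I$, both $y^k$ and $y^{k+1}$ therefore have the form
$$\text{(chord of $p$ over $I$)}+\vartheta_I\,c_I\Lambda_I,\qquad\vartheta_I\in[0,1]\text{ deterministic}. \tag{10}$$
The two values of $\vartheta_I$ differ by at most $1/\beta_j$ on a cell of level $j\ge1$, and both are zero at level zero. On $[t_k,t_{k+1}]$, the path $y^{k+1}$ is a straight segment. The vertices in (10) are convex combinations of values of $p$, so the polygons stay in $\mathcal K$.

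Let $N_j$ be the number of cells of level $j$, and let $\tau_j=2^j/n$ be their duration. If $j<j_*$, the parent of such a cell is not ripe, so the cell has age less than $\alpha_j+2^j$. Hence $N_j\le2^{-j}\alpha_j+2$. Also $\alpha_j\le C\beta_j$ and $N_{j_*}\le n2^{-j_*}\le2\ell^2$. Thus
$$N_j\le C\ell^2(j_*-j+1)^2,\qquad\tau_j\le\ell^{-2}2^{j-j_*},\qquad\frac{\tau_j}{\beta_j}\le\frac1{n\ell^2(j_*-j+1)^2}.$$
There are at most $C\ell^2\log^3(2n)$ cells, and
$$\sum_jN_j\tau_j^{1/2}\le C\ell,\qquad\sum_jN_j\frac{\tau_j^2}{\beta_j^2}\le\frac C{n^2\ell^2},\qquad\sum_jN_j\frac{\tau_j^{3/2}}{\beta_j}\le\frac C{n\ell}. \tag{11}$$

For a cell $I$, let $u_I,u'_I$ be the increments of $p$ over its two halves, and let $w_I=|u_I|+|u'_I|$. Write $\mathsf E_I$ for conditional expectation at its left endpoint. Lemma 1 gives
$$w_I\le C,\qquad\mathsf E_Iw_I^r\le C_r|I|^{r/2},\qquad|\mathsf E_I(u_I+u'_I)|\le C|I|. \tag{12}$$

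Part (ii) requires a contraction parameter. For $\lambda\in[0,1]$, put $y^{(\lambda)}=\pi_0+\lambda(y-\pi_0)$. Define $\Phi_s(x_0,\lambda)=(x_s,\lambda)$, where $x_s$ follows the lift of $y^{(\lambda)}$.

**Lemma 3:** *Let $y$ have the form (10). At every cell endpoint $s$ and every $(x_0,\lambda)$, the derivatives of $\Phi_s$ of orders one to three, and the matrix $(D\Phi_s)^{-1}$, have $L^r$ norms at most $C_r$ for every $r<\infty$.*

*Proof:* The flow is driven by $\mathbf V(y,x,\lambda)\dot y=(\lambda V(y^{(\lambda)},x)\dot y,\,0)$. The polygon has length at most $Cw_I$ on $I$. The map across this cell is therefore
$$\mathrm{id}+\mathbf V(p_-,\cdot)(u_I+u'_I)+O(w_I^2)\quad\text{in }C^3,$$
where $p_-$ is the value of $p$ at the left endpoint. Its inverse Jacobian has the corresponding expansion with the sign of the linear term reversed.

Let $H$ be one of the listed quantities at the left endpoint, and let $\Delta H$ be its increment over $I$. By the chain rule and (12),
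$$|\mathsf E_I\Delta H|\le C|I|(|H|+P),\qquad\mathsf E_I|\Delta H|^r\le C_r|I|^{r/2}(|H|+P)^r .$$
Here $P$ is a polynomial in the norms of the lower derivatives, and $P=0$ for $D\Phi$ and its inverse. For even $r$, expanding $|H+\Delta H|^r$ gives
$$\mathsf E|H+\Delta H|^r\le(1+C_r|I|)\,\mathsf E|H|^r+C_r|I|\,\mathsf EP^r .$$
The durations $|I|$ sum to at most one. Gronwall's inequality and induction on the order finish the proof. ∎

**Proof of (i), sensitivity.** Take $\lambda=1$, and let $J_I$ be the Jacobian of the lift at the left endpoint of $I$. The point $\tilde S_k$ is a $C^1$ function of the vertices. By Lemma 1(b), each vertex is $C$-Lipschitz in $z$. On $O_k$, formula (3) gives
$$|\nabla F_k|\le C\Big(1+|J_{t_k}|\sum_I|J_I^{-1}|\,w_I\Big).$$
By Hölder's inequality, Lemma 3, (12) and the first sum in (11), the right side has $L^2$ norm at most $C\ell$.

**Proof of (i), cost.** Interpolate linearly between $y^k$ and the restriction of $y^{k+1}$ to $[0,t_k]$. Every intermediate polygon has the form (10). On a cell of level $j$, the variation is $\partial y=\iota_Ic_I\Lambda_I$, with deterministic $|\iota_I|\le1/\beta_j$. It vanishes at $t_k$.

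One has $c_I=\frac12(u_I-u'_I)$ and $\int_I\Lambda_I\dot y\,ds=\frac12(u_I+u'_I)$. Freeze the coefficients of (3) at the left endpoint of each cell, and write $\Gamma_I$ for the frozen curvature. Antisymmetry gives
$$\partial x_{t_k}=J_{t_k}\sum_I\iota_IJ_I^{-1}\zeta_I,\qquad\zeta_I=\tfrac12\Gamma_I[u_I,u'_I]+O(w_I^3).$$
The quantities $J_I,\Gamma_I$ are measurable at the left endpoint of $I$, and $\zeta_I$ is measurable at the right endpoint. Given the past at the midpoint, $u'_I$ has mean $O(|I|)$. Hence
$$|\mathsf E_I\zeta_I|\le C|I|^{3/2},\qquad\|\zeta_I\|_8\le C|I| .$$

Apply Burkholder's inequality in $L^4$ to the centered terms, and the triangle inequality to the conditional means. With Hölder's inequality, Lemma 3 and (11), this gives
$$\|\partial x_{t_k}\|_2\le C\Big(\sum_jN_j\frac{\tau_j^2}{\beta_j^2}\Big)^{1/2}+C\sum_jN_j\frac{\tau_j^{3/2}}{\beta_j}\le\frac C{n\ell}.$$
Integrating over the interpolation parameter shows that, at time $t_k$, the lift of $y^{k+1}$ is within $C/(n\ell)$ of $\tilde S_k$ in $L^2$. Proposition 1(c), applied to the last segment, then yields
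$$\|\mathsf d(\tilde S_{k+1},T_k\tilde S_k)\|_2\le\frac C{n\ell}+Cn^{-3/2}\le\frac C{n\ell}.$$
This proves (5). Proposition 1(b) gives $\mathcal E\le C\ell^{-2}$.

**Proof of (ii).** The polygon will be contracted to a point whenever the observation path is far from typical.

*Typical paths.* Let $A=C_\epsilon n^{\epsilon/5}\ge1$. Let $\mathcal G_k$ be the set of paths on $[0,t_k]$ for which $y=y^k$ has length at most $A\ell$ and
$$|D\Phi_s|+|(D\Phi_s)^{-1}|+|D^2\Phi_s|\le A\qquad\text{for all }s,x_0,\lambda .$$
At each cell endpoint, Lemma 3 and Sobolev embedding on $\mathbb T^d\times[0,1]$ bound all moments of the supremum over $(x_0,\lambda)$. Inside a cell, the flow is composed with a diffeomorphism whose first two derivatives and inverse Jacobian are bounded. The length has $L^r$ norm at most $C_r\ell$ by (11) and (12).

For $C_\epsilon$ large, Markov's inequality and a union bound over the endpoints therefore give $\mathsf P(\mathcal G_k^c)\le(2n)^{-3}$. One may also assume that there are at most $A\ell^2$ cells.

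*Stability near typical paths.* Put $r_0=A^{-4}\ell^{-1}$. Suppose $z\in\mathcal G_k$ and $\|z'-z\|_\infty\le2r_0$. Let $y',\Phi'$ be the polygon and flow for $z'$. Then $\sup_s|y'_s-y_s|\le Cr_0$, and the length of $y'$ is at most
$$A\ell+Cr_0A\ell^2\le CA\ell .$$

Let $\mathbf T_s(x,\lambda)=(T_{y_s'^{(\lambda)},\,y_s^{(\lambda)}}x,\ \lambda)$. The vector field generating $\mathbf T_s\circ\Phi'_s$ is linear in $(\dot y_s,\dot y'_s)$, with $C^2$ coefficients. By Proposition 1(a), it reduces to $\mathbf V(y_s,\cdot)\dot y_s$ when $y'_s=y_s$. It thus equals $\mathbf V(y_s,\cdot)\dot y_s+\varrho_s$, where
$$\|\varrho_s\|_{C^1}\le Cr_0(|\dot y_s|+|\dot y'_s|).$$
Consequently, $\Xi_s=\Phi_s^{-1}\circ\mathbf T_s\circ\Phi'_s$ is the flow of $(D\Phi_s)^{-1}(\varrho_s\circ\Phi_s)$. The $C^1$ norm of this field has time integral at most $CA^3r_0\cdot A\ell=C$. So $D\Xi_s$ and its inverse are bounded, and
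$$|D\Phi'_s|+|(D\Phi'_s)^{-1}|\le CA. \tag{13}$$

*The filter.* Set $\lambda(z)=(1-\mathrm{dist}(z,\mathcal G_k)/r_0)_+$, with the distance taken in the supremum norm on $[0,t_k]$. Lift $S_0$ along $(y^k)^{(\lambda(z))}$. Then apply the optimal map from the endpoint of that polygon to $\pi_{t_k}(z)$. This filter is exact.

Where $\mathrm{dist}(z,\mathcal G_k)>r_0$, the lift is the identity in a neighborhood of $z$. Everywhere else, (13) holds. At fixed $\lambda$, formula (3) then bounds the slope of the lifted point by $CA^3\ell$. The dependence through $\lambda$ adds at most $CA/r_0=CA^5\ell$. The lifted point is therefore globally $CA^5\ell$-Lipschitz in $z$.

On $O_k$, the final optimal map is Lipschitz in all its arguments, and its two densities are $C/r_0$-Lipschitz in $z$. Hence $L_\infty\le CA^5\ell$, which is the claimed bound.

On $\mathcal G_k$, the particle coincides with that of part (i). Each step costs at most $\mathrm{diam}(\mathbb T^d)^2$, so the excess increases by at most $Cn^2(2n)^{-3}\le C\ell^{-2}$.

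**Proof of (iii).** Set $\tilde S_0=S_0$, $\tilde S_{k+1}=T_k\tilde S_k$ and $S_k=T_{p_{t_k},\pi_{t_k}}\tilde S_k$. This filter is exact and has $\mathcal E=0$.

The composition $T_{q,p'}\circ T_{p,q}$ is the identity when $p'=p$, so its derivative in $q$ is $O(|p'-p|)$. Let $J_k=\partial\tilde S_k/\partial S_0$. On $O_k$, the chain rule gives
$$|\nabla F_k|\le C\Big(1+|J_k|\sum_{0<i<k}|J_{i+1}^{-1}|\,|p_{t_{i+1}}-p_{t_{i-1}}|\Big).$$
The maps $T_k$ have the expansion used in the proof of Lemma 3, so $J_k$ and $J_k^{-1}$ have bounded moments. Each summand is of order $n^{-1/2}$ in $L^4$, and $L\le C\sqrt n$ follows. ∎
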